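# Classification of the Nonlinear Bisimulations of Stable, Invertible and Noise-Reachable Stochastic Linear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bisimulation, in the closed-set sense, for discrete-time linear control systems with possibly degenerate Gaussian disturbances, without requiring the relation to be linear. If the state matrices are invertible, a relation defined by equality of two polynomial maps is a stochastic bisimulation exactly when it is a bisimulation both of the noise-free systems and of the random walks driven by the disturbances. If the systems are also stable and reachable from the noise, then every bisimulation, with no regularity assumed, has the same closed sets, up to null sets, as one defined by homogeneous polynomials. We classify the latter. Each consists of a linear quotient, followed by the reduction of an input-free subsystem along a manifold submetry of a sphere. No genericity condition on the spectrum is needed. Under the same assumptions we obtain, up to null sets, the minimal model for an arbitrary Borel output. For quadratic outputs invertibility suffices, and the minimal model is computed by linear algebra.

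## 1. Introduction

Bisimulation formalizes the exact replacement of a model by a smaller one. Its probabilistic version was introduced for discrete systems in [10] and extended to continuous state spaces and hybrid systems in [4, 2, 19]. These general definitions allow arbitrary relations between states, but give little information on which relations occur for a given system. Much work has therefore turned to approximate notions, see e.g. [9, 6]. Exact reductions have been studied for deterministic control systems in [18], for vector fields in [7], and for finite hidden Markov models in [5].

For linear systems with possibly degenerate Gaussian disturbances, Pola, Manes, van der Schaft and Di Benedetto [15] obtained checkable conditions and a reduction procedure; see [16] for continuous time. Their relations are subspaces and their outputs are linear. Yet the quantities to be preserved are often nonlinear, such as an energy, a quadratic cost or the indicator of a safe set. Linear systems also have nonlinear bisimulations: the norm of an isotropic Gaussian autoregression is a Markov chain. This leaves a basic question. *What are all the bisimulations of a stochastic linear control system, and what is its smallest exact model when nonlinear ones are allowed?*

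We answer this question under two assumptions:

- **(A1)** The state matrices are invertible, as they are for sampled continuous-time systems.
- **(A2)** The systems are Schur stable and reachable from the noise. The one-step noise covariance may be singular.

We use the closed-set definition of bisimulation from [10, 4], which is the variant discussed in Section 6 of [15]. The results are summarized in Table 1.

| Assumptions | Relations or outputs | Result |
|---|---|---|
| (A1) | polynomial relations | necessary and sufficient conditions (Theorem 4.3) |
| (A1), (A2) | arbitrary relations | polynomial up to null sets (Theorem 4.4) |
| (A1), (A2) | polynomial relations | classification (Theorem 4.6, Corollary 4.7) |
| (A1) | polynomial outputs | largest bisimulation (Theorem 5.1) |
| (A1), (A2) | Borel outputs | largest bisimulation, up to null sets (Theorem 5.2) |

*Table 1. Scope of the results.*

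Under (A1) and (A2), the classification says that nonlinear reduction can act only on an independent subsystem which the input does not reach. There it is described by a partition of a sphere into equidistant submanifolds. Such partitions are the manifold submetries of Mendes and Radeschi [13]. They include the orbit partitions of compact linear groups, and also partitions which come from no group. One of these gives an exact reduction from dimension 16 to dimension 9.

The paper is organized as follows. Section 2 fixes notation and Section 3 defines the equivalence notions. Section 4 contains the geometric conditions and the classification. Section 5 treats model reduction. Section 6 discusses related literature, and Section 7 concludes.

## 2. Notation and preliminary definitions

For a symmetric matrix $S$ and a square matrix $M$, set
$$\Delta_S=\sum_{j,k}S_{jk}\partial_j\partial_k,\qquad \Gamma_S(f,g)=\nabla f^TS\,\nabla g,\qquad C_Mf=f\circ M .$$
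We omit $S$ when it is the identity, and write $\partial_v$ for the derivative along $v$. Then
$$\Delta_S(fg)=f\Delta_Sg+g\Delta_Sf+2\Gamma_S(f,g),\qquad \Delta_SC_M=C_M\Delta_{MSM^T}.\tag{2.1}$$
On polynomials $e^{\Delta_S/2}$ is a finite sum. If $S\succeq0$, then $e^{\Delta_S/2}f(x)=\mathbb E f(x+v)$ with $v\sim\mathcal N(0,S)$.

A *pair* is $f=(f_1,f_2)$ with $f_i$ a function on $\mathbb R^{n_i}$. Products and operators act componentwise, using the matrices with index $i$ on the $i$-th component. Algebras are real and contain the unit. An operator *preserves* a space if it maps the space into itself. We use two consequences of the finite dimension of the space of polynomials of bounded degree. A linear space of polynomials is closed under limits of bounded degree. An injective linear operator which preserves such a space and does not raise degrees maps it onto itself.

Let $V$ be a Euclidean space. A *Laplacian algebra* is a subalgebra of $\mathbb R[V]$ which contains $|x|^2$ and is preserved by $\Delta$. A *spherical manifold submetry* is a partition of the unit sphere of $V$ into pairwise equidistant closed smooth submanifolds. These may be disconnected, with components of equal dimension. Their dilates, together with $\{0\}$, partition $V$ and are called *leaves*. The following results are used only in Corollaries 4.7 and 5.3.

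**Theorem 2.1** ([13, Theorems A and B], [14]). *Taking the polynomials constant on the leaves is a bijection from spherical manifold submetries to Laplacian algebras. The leaves are the common level sets of the algebra. A Laplacian algebra of transcendence degree $\dim V$ is the algebra of invariants of a finite subgroup of $O(V)$.*

## 3. Equivalence notions

For $i=1,2$ consider
$$\Sigma_i:\quad x_i(t+1)=A_ix_i(t)+B_iu(t)+G_iw_i(t),\qquad y_i(t)=h_i(x_i(t)).$$
Here $x_i\in\mathbb R^{n_i}$, $u\in\mathbb R^m$, the map $h_i:\mathbb R^{n_i}\to\mathbb R^p$ is Borel, and $w_i$ is standard Gaussian white noise. Put $W_i=G_iG_i^T$. Assumption (A1) says that each $A_i$ is invertible. Assumption (A2) says that each $A_i$ has spectral radius less than one and each $(A_i,G_i)$ is reachable.

The transition operator is $P_uf(x)=\mathbb E f(Ax+Bu+Gw)$, and $P=P_0$. On polynomials,
$$P_u=C_A\,e^{\Delta_W/2}\,e^{\partial_{Bu}}.\tag{3.1}$$

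Let $\mathcal R\subseteq\mathbb R^{n_1}\times\mathbb R^{n_2}$ be any relation. It is *total* if both of its projections are onto. A pair $f$ is *matched* if $f_1(x_1)=f_2(x_2)$ for all $(x_1,x_2)\in\mathcal R$. A pair of Borel sets is *$\mathcal R$-closed* if the pair of their indicators is matched.

**Definition 3.1.** The relation $\mathcal R$ is a *stochastic bisimulation* if, for all $(x_1,x_2)\in\mathcal R$, all $u$ and all $\mathcal R$-closed $(X_1,X_2)$,
$$\mathbf P(A_1x_1+B_1u+G_1w_1\in X_1)=\mathbf P(A_2x_2+B_2u+G_2w_2\in X_2).$$
It is *output preserving* if $h=(h_1,h_2)$ is matched.

Equivalently, every $P_u$ maps bounded Borel matched pairs to matched pairs. By iteration, states related by an output preserving bisimulation generate output processes with the same law under every input sequence. No measurability of $\mathcal R$ is required.

Let $\mathcal A(\mathcal R)$ be the algebra of matched pairs of polynomials. For a set $\mathcal A$ of pairs of polynomials, put
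$$\mathcal R_{\mathcal A}=\{(x_1,x_2): f_1(x_1)=f_2(x_2)\text{ for all }f\in\mathcal A\}.$$
Such relations are called *polynomial*. By Hilbert's basis theorem, $\mathcal R_{\mathcal A}=\{\pi_1(x_1)=\pi_2(x_2)\}$, where $\pi$ lists finitely many elements of $\mathcal A$. The smallest polynomial relation containing $\mathcal R$ is $\overline{\mathcal R}=\mathcal R_{\mathcal A(\mathcal R)}$.

**Definition 3.2.** An algebra of pairs of polynomials is *invariant* if it is preserved by $C_A$, by $\Delta_W$ and by $\partial_{Bu}$ for every $u$.

Consider the algebra generated by the rows of $(R_1x_1,R_2x_2)$, and put $\mathcal R=\ker[R_1\ \ {-R_2}]$. It is invariant when $\operatorname{diag}(A_1,A_2)\mathcal R\subseteq\mathcal R$, $R_1B_1=R_2B_2$ and $R_1W_1R_1^T=R_2W_2R_2^T$. These are conditions $(h_0)$, $(h_1)$ and $(h_3)$ of [15].

**Example 3.3.** Let $x,z\in\mathbb R^2$, let $O$ be a rotation, and let $a\ne0$. Consider $x^+=aOx+w$, $z^+=Oz$, with $w\sim\mathcal N(0,I_2)$. Put $\alpha=|z|^2$ and $\beta=x^Tz$. Then $\alpha^+=\alpha$ and $\beta^+\sim\mathcal N(a\beta,\alpha)$. The level sets of $(\alpha,\beta)$ therefore define a bisimulation with a two-dimensional quotient. No nontrivial linear quotient preserves $\beta$.

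## 4. Geometric conditions

### 4.1. Some technical lemmas

The first lemma separates the drift from the diffusion. The matrices $S_i$ in it may be singular or indefinite, and we need this generality.

**Lemma 4.1.** *Let $\mathcal R$ be any relation, and let $L=\Delta_S+(Kx)\cdot\nabla$, with $S_i$ symmetric and $K_i$ arbitrary. If $L$ preserves $\mathcal A=\mathcal A(\mathcal R)$, then so do $\Delta_S$ and $(Kx)\cdot\nabla$.*

*Proof.* Since $2\Gamma_S(f,g)=L(fg)-fLg-gLf$, the algebra is closed under $\Gamma_S$. Fix $f\in\mathcal A$ and $(x_1,x_2)\in\mathcal R$. We make the following construction on each side, omitting the index.

Put $\Phi_t(y)=y+tS\nabla f(y)$. The map $(t,y)\mapsto(t,\Phi_t(y))$ is a local analytic diffeomorphism at $(0,x)$. Define $v$ near $(0,x)$ by
$$v(t,\Phi_t(y))=f(y)+\tfrac t2\,\Gamma_S(f,f)(y).$$
Differentiation in $y$ and then in $t$ gives
$$(\nabla v)(t,\Phi_t(y))=\nabla f(y),\qquad \partial_tv=-\tfrac12\Gamma_S(v,v),\qquad v(0,\cdot)=f.\tag{4.1}$$
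The last two identities show by induction that every Taylor coefficient of $v$ in $t$ lies in $\mathcal A$. Thus $v\in\mathcal A[[t]]$, and $Lv\in\mathcal A[[t]]$.

The operator $D=\partial_t+\Gamma_S(v,\cdot)$ preserves $\mathcal A[[t]]$. By (4.1), for any smooth $g$,
$$\tfrac{d}{dt}\,g(t,\Phi_t(x))=(Dg)(t,\Phi_t(x)).$$
Hence the functions $\psi_i(t)=(Lv)_i(t,\Phi_t(x_i))$, $i=1,2$, have the same derivatives of every order at $t=0$.

Differentiating the first identity in (4.1) gives $\nabla^2v\,(I+tS\nabla^2f)=\nabla^2f$, with $\nabla^2v$ evaluated at $(t,\Phi_t(y))$. Put $M_i=S_i\nabla^2f_i(x_i)$ and $p_i=\nabla f_i(x_i)$. Then
$$\psi_i(t)=\operatorname{tr}\big(M_i(I+tM_i)^{-1}\big)+p_i^TK_i(x_i+tS_ip_i).$$
The first term is a sum of terms $\lambda/(1+t\lambda)$, over the eigenvalues of $M_i$. It is therefore rational and vanishes at infinity. The second term is a polynomial. Such a decomposition is unique, so $\psi_1=\psi_2$ forces the first terms to agree. At $t=0$ this says $\Delta_{S_1}f_1(x_1)=\Delta_{S_2}f_2(x_2)$. Hence $\Delta_Sf\in\mathcal A$. ∎

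The second lemma shows that invariance under a Laplacian forces homogeneity about some centre.

**Lemma 4.2.** *Let $\mathcal B$ be an algebra of pairs of polynomials on Euclidean spaces $V_1,V_2$, preserved by $\Delta$, with $(1,0)\notin\mathcal B$. Let*
$$N_i=\{v\in V_i:\partial_vf_i=0\text{ for all }f\in\mathcal B\},$$
*and let $\Pi_i$ be the orthogonal projection onto $N_i^\perp$. Then:*

1. *$\deg f_1=\deg f_2$ for every $f\in\mathcal B$, where $\deg0=-\infty$.*
2. *Suppose $g\in\mathcal B$ and $g_i=(x-c_i)^TM_i(x-c_i)+d_i$ with $M_i\succeq0$. Then the pair $|\Pi_{M_i}(x-c_i)|^2$ is in $\mathcal B$, where $\Pi_{M_i}$ is the orthogonal projection onto $\operatorname{Im}M_i$.*
3. *There are points $c_i$ such that the pair $q_i=|\Pi_i(x-c_i)|^2$ is in $\mathcal B$.*
4. *For any such $q$, the algebra $\mathcal B$ is spanned by pairs which are homogeneous, of a common degree, in the variables $\Pi_i(x-c_i)$.*

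*Proof.* Let $\Gamma^k(f,g)=\sum(\partial_{j_1}\cdots\partial_{j_k}f)(\partial_{j_1}\cdots\partial_{j_k}g)$, summed over all indices. Then $\Gamma^0(f,g)=fg$ and
$$2\Gamma^{k+1}(f,g)=\Delta\Gamma^k(f,g)-\Gamma^k(\Delta f,g)-\Gamma^k(f,\Delta g).$$
So $\mathcal B$ is closed under every $\Gamma^k$.

(1) If $k=\deg f_1>\deg f_2$, then $\Gamma^k(f,f)$ is a positive multiple of $(1,0)$, which is excluded. The other case is symmetric.

(2) Let $q^{(j)}$ be the pair $(x-c_i)^TM_i^j(x-c_i)$. We have $\Gamma(g,g)=4q^{(2)}$ and $\Gamma(g,q^{(j)})=4q^{(j+1)}$. Choose a polynomial divisible by $s^2$ which equals one at all nonzero eigenvalues of $M_1$ and $M_2$. The corresponding combination of the $q^{(j)}$ is the required pair.

(3) Write $f_i^{\rm top}$ for the homogeneous part of highest degree. Let $K_i$ be the space of vectors $v$ with $\partial_vf_i^{\rm top}=0$ for all $f\in\mathcal B$. Clearly $N_i\subseteq K_i$.

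If $f$ has degree $k\ge1$, each component of $\Gamma^{k-1}(f,f)$ is a sum of squares of affine functions. The kernel of its quadratic part is $\{v:\partial_vf_i^{\rm top}=0\}$. A finite sum of such pairs is therefore a pair $g$ as in (2) with $\ker M_i=K_i$. So $\mathcal B$ contains a pair $q_i=|\Pi_i'(x-c_i)|^2$, where $\Pi_i'$ projects onto $K_i^\perp$.

The operator $\mathcal E=\frac12\Gamma(q,\cdot)=\Pi'(x-c)\cdot\nabla$ preserves $\mathcal B$ and is diagonalizable on polynomials. Hence $\mathcal B$ is spanned by its eigenvectors. If $f$ is an eigenvector with eigenvalue $j$, then $f_i$ is homogeneous of degree $j$ in $\Pi_i'(x-c_i)$, with coefficients that are polynomials in the $K_i$-component of $x$. Since $f_i^{\rm top}$ does not depend on that component, the coefficients are constant. Thus $K_i=N_i$.

(4) Elements of $\mathcal B$ depend only on $\Pi_i(x-c_i)$. The operator $\frac12\Gamma(q,\cdot)$ is the Euler operator in these variables, and it preserves $\mathcal B$. ∎

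### 4.2. Conditions for polynomial relations

This subsection assumes neither stability nor reachability.

**Theorem 4.3.** *Assume (A1).*

1. *If $\mathcal R$ is a stochastic bisimulation, then $\mathcal A(\mathcal R)$ is invariant.*
2. *If $\mathcal A$ is an invariant algebra, then $\mathcal R_{\mathcal A}$ is a stochastic bisimulation.*
3. *A polynomial relation is a stochastic bisimulation if and only if it is a bisimulation both of the noise-free systems $x_i^+=A_ix_i+B_iu$ and of the random walks $x_i^+=x_i+G_iw_i$.*

*Proof of (1).* Let $\mathcal A=\mathcal A(\mathcal R)$. From related states, the two components of any $f\in\mathcal A$ have the same law after one step, and hence the same mean. So every $P_u$ preserves $\mathcal A$. The rest of the proof uses only this fact.

*Step 1: a power of $P$.* The operators $C_Me^{\Delta_S/2}$, with $M_i$ invertible and $S_i$ symmetric, form a Lie group by (2.1). Its Lie algebra consists of the operators $(Kx)\cdot\nabla+\frac12\Delta_S$.

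Let $\mathbb H$ be the closed subgroup which preserves $\mathcal A$. It is defined by polynomial equations in $(M,S)$ together with $\det M_i\neq0$. Being semialgebraic, it has finitely many connected components. Since $P\in\mathbb H$, some power $P^k$, $k\ge1$, lies in the identity component.

Let $\mathbb H'$ consist of the elements for which $C_M$ and $\Delta_S$ separately preserve $\mathcal A$. It is a closed subgroup, again by (2.1). By Lemma 4.1, its Lie algebra contains that of $\mathbb H$. Therefore $P^k\in\mathbb H'$. Now
$$P^k=C_{A^k}e^{\Delta_S/2},\qquad S=\sum_{j<k}A^jW(A^j)^T\succeq W,$$
so $\Delta_S$ preserves $\mathcal A$ for this $S$.

*Step 2: the operator $P$ itself.* Since $P\mathcal A=\mathcal A$, the space
$$\mathcal A'=e^{\Delta_W/2}\mathcal A=C_A^{-1}\mathcal A$$
is an algebra. It is preserved by $\Delta_S$, which commutes with $\Delta_W$.

Fix $(x_1,x_2)\in\mathcal R$. Give $V_i=x_i+\operatorname{Im}S_i$ the Euclidean structure whose Laplacian is $\Delta_{S_i}$. Since $\operatorname{Im}W_i\subseteq\operatorname{Im}S_i$, the operator $\Delta_W$ also differentiates only along $V_i$. Let $\mathcal B$ and $\mathcal B'=e^{\Delta_W/2}\mathcal B$ be the restrictions of $\mathcal A$ and $\mathcal A'$ to $(V_1,V_2)$. Both are algebras preserved by the Laplacian. Also $(1,0)\notin\mathcal B$, because elements of $\mathcal B$ agree at $(x_1,x_2)$.

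Take $q\in\mathcal B$ from Lemma 4.2. The element $e^{\Delta_W/2}q$ of $\mathcal B'$ differs from $q$ by a pair of constants. Hence the Euler operator $\frac12\Gamma_S(q,\cdot)$ preserves $\mathcal B'$ as well as $\mathcal B$.

Let $f\in\mathcal B$ be homogeneous in the sense of Lemma 4.2(4). The terms of
$$e^{\Delta_W/2}f=f+\tfrac12\Delta_Wf+\cdots$$
are homogeneous of distinct degrees, so each lies in $\mathcal B'$. In particular $\mathcal B\subseteq\mathcal B'$. Thus $e^{-\Delta_W/2}$ preserves $\mathcal B$, and so $\mathcal B=\mathcal B'$. It follows that $\Delta_W$ preserves $\mathcal B$.

Consequently, for $f\in\mathcal A$, the components of $\Delta_Wf$ agree at $(x_1,x_2)$. This point of $\mathcal R$ was arbitrary, so $\Delta_W$ preserves $\mathcal A$.

*Step 3: the noise-free dynamics.* By (3.1), both $C_A=Pe^{-\Delta_W/2}$ and $e^{\partial_{Bu}}=P^{-1}P_u$ preserve $\mathcal A$. Replacing $u$ by $su$ and differentiating at $s=0$ shows that $\partial_{Bu}$ preserves $\mathcal A$.

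*Proof of (2).* Write $\mathcal R_{\mathcal A}=\{\pi_1=\pi_2\}$ with the components of $\pi$ in $\mathcal A$. Fix related states and an input, and put $m_i=A_ix_i+B_iu$. By invariance, $(m_1,m_2)\in\mathcal R_{\mathcal A}$.

Restrict $\mathcal A$ to $V_i=m_i+\operatorname{Im}W_i$, with Laplacian $\Delta_{W_i}$. The resulting algebra $\mathcal B$ satisfies the hypotheses of Lemma 4.2; let $q$ be as there. The next state $x_i^+$ is a standard Gaussian vector on $V_i$ centred at $m_i$. Since $e^{\Delta_W/2}$ preserves $\mathcal B$,
$$\mathbb E f_1(x_1^+)=\mathbb Ef_2(x_2^+)\qquad\text{for all }f\in\mathcal B.$$

Moments need not determine the law of a polynomial of a Gaussian vector, so we use $q$ to truncate. For a polynomial $g$, consider the two signed measures on $[0,\infty)$ given by
$$I\mapsto\mathbb E\big[g(\pi_i(x_i^+))\,\mathbf 1\{q_i(x_i^+)\in I\}\big].$$
They have the same moments, and $e^{s/4}$ is integrable against their total variations. Hence they coincide.

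Take $I=[0,a]$. The laws of $\pi_i(x_i^+)$, restricted to the events $\{q_i\le a\}$, then have the same moments. They have compact support by Lemma 4.2(4), so they are equal. Letting $a\to\infty$ shows that $\pi_1(x_1^+)$ and $\pi_2(x_2^+)$ have a common law $\mu$.

This law is carried by the Borel set $Y_0=\pi_1(\mathbb R^{n_1})\cap\pi_2(\mathbb R^{n_2})$. Let $(X_1,X_2)$ be closed for $\mathcal R_{\mathcal A}$, and put $Y=\pi_1(X_1)\cap Y_0$. Then $X_i\cap\pi_i^{-1}(Y_0)=\pi_i^{-1}(Y)$ for both $i$. The set $Y$ is analytic, hence $\mu$-measurable. Both probabilities in Definition 3.1 equal $\mu(Y)$.

*Proof of (3).* By (1) and (2), a polynomial relation $\mathcal R$ is a bisimulation exactly when $\mathcal A(\mathcal R)$ is invariant. Apply this to the data $(A,B,G)$, $(A,B,0)$ and $(I,0,G)$. ∎

### 4.3. Classification of arbitrary relations

In this subsection we assume (A1) and (A2). The Gramians $Q_i=\sum_{j\ge0}A_i^jW_i(A_i^j)^T$ are positive definite. We choose coordinates in which $Q_i=I$, so that
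$$W_i=I-A_iA_i^T.$$
The standard Gaussian measure $\gamma_i$ is then stationary under zero input. By (2.1), for an algebra preserved by $C_A$, invariance under $\Delta_W$ is equivalent to invariance under $\Delta$. Also
$$P=e^{-\Delta/2}C_Ae^{\Delta/2}\qquad\text{on polynomials}.\tag{4.2}$$

We recall the Hermite decomposition, see [8]. The $k$-th Hermite space is the image under $e^{-\Delta/2}$ of the homogeneous polynomials of degree $k$. These spaces form an orthogonal decomposition of $L^2=L^2(\gamma_1)\oplus L^2(\gamma_2)$, and we denote the projections by $J_k$. They commute with $P$. On the $k$-th space, $P^j$ has norm at most $\max_i\|A_i^j\|^k$.

**Theorem 4.4.** *Assume (A1) and (A2), and let $\mathcal R$ be any nonempty stochastic bisimulation. Then:*

1. *$\overline{\mathcal R}\supseteq\mathcal R$ is a total stochastic bisimulation, defined by finitely many pairs of homogeneous polynomials.*
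2. *$J_kf\in\mathcal A(\mathcal R)$ for every bounded Borel matched pair $f$ and every $k$.*
3. *Every $\overline{\mathcal R}$-closed pair is $\mathcal R$-closed. Every $\mathcal R$-closed pair differs from an $\overline{\mathcal R}$-closed pair by Lebesgue null sets.*

*Proof.* Put $\mathcal A=\mathcal A(\mathcal R)$ and $n=\max(n_1,n_2)$. By Theorem 4.3, $\mathcal A$ is invariant and $\overline{\mathcal R}$ is a bisimulation.

(1) Apply Lemma 4.2 to $\mathcal A$. Since $C_A\mathcal A=\mathcal A$, we have $A_iN_i=N_i$. The pair $q\circ A^{-k}$ lies in $\mathcal A$. Its components are nonnegative quadratics centred at $A_i^kc_i$, with kernels $N_i$. By Lemma 4.2(2), the pair $|\Pi_i(x-A_i^kc_i)|^2$ lies in $\mathcal A$. Letting $k\to\infty$ gives
$$r^2:=\big(|\Pi_1x|^2,\ |\Pi_2x|^2\big)\in\mathcal A.\tag{4.3}$$
By Lemma 4.2(4), $\mathcal A$ is spanned by homogeneous pairs. Thus $\overline{\mathcal R}=\{\pi_1=\pi_2\}$, where $\pi$ has homogeneous components and includes $r^2$.

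Each $\pi_i$ depends only on $\Pi_ix$ and is proper on $N_i^\perp$, so its image is closed. Start from related states and apply zero input. The vectors $\pi_i(x_i(n))$ have the same law, and $x_i(n)$ has a positive density. Comparing supports shows that $\pi_1$ and $\pi_2$ have the same image. So $\overline{\mathcal R}$ is total.

(2) Let $\mathcal H$ be the closure in $L^2$ of the bounded Borel matched pairs. It is preserved by $P$.

We first show that every polynomial pair $g\in\mathcal H$ lies in $\mathcal A$. The law of $x_i(n)$ is Gaussian with a positive definite covariance bounded by $I$. Its density with respect to $\gamma_i$ is therefore square integrable. So $f\mapsto(P^nf)_i(x_i)$ is continuous on $L^2$ for each $x_i$. It follows that $P^ng$ is matched, that is, $P^ng\in\mathcal A$. Since $P$ is injective on polynomials and $P\mathcal A=\mathcal A$, we get $g\in\mathcal A$.

Now complexify. We have $\|A_i^n\|<1$, because $I-A_i^n(A_i^n)^T$ is the $n$-step Gramian. Hence the spectral radius of $P$ on the sum of the Hermite spaces of degree greater than $d$ tends to zero as $d\to\infty$. Every nonzero spectral point $\lambda$ of $P$ is thus an isolated eigenvalue, and the range of its Riesz projection $Z_\lambda$ consists of polynomials.

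The spectrum is countable, so the resolvent set is connected. The resolvent preserves $\mathcal H$ near infinity, and hence everywhere by analytic continuation. So $Z_\lambda$ preserves $\mathcal H$, and $Z_\lambda f\in\mathcal A_{\mathbb C}$ for $f\in\mathcal H$.

Each $J_k$ preserves $\mathcal A$, since $\mathcal A$ is spanned by homogeneous pairs and is preserved by $e^{\pm\Delta/2}$. By (4.2) and (A1), the eigenvalues of $P$ on the $k$-th Hermite space are nonzero. Summing over these finitely many eigenvalues gives
$$J_kf=\sum_\lambda J_kZ_\lambda f\in\mathcal A .$$

(3) The first assertion follows from $\mathcal R\subseteq\overline{\mathcal R}$. For the second, (2) shows that the pair of indicators of an $\mathcal R$-closed pair is an $L^2$ limit of elements $f^{(j)}\in\mathcal A$. Pass to a subsequence which converges almost everywhere. The sets $\{x:f_i^{(j)}(x)\to1\}$ form the required $\overline{\mathcal R}$-closed pair. ∎

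**Remark 4.5.** None of the three hypotheses can simply be dropped. Consider the following scalar systems without input.

- For $x^+=w$, every equivalence relation is a bisimulation.
- For $x^+=x+w$, congruence modulo one is a bisimulation.
- For $x^+=x/2$, the relation $x'\in2^{\mathbb Z}x$ is a bisimulation.

In the last two cases the only matched polynomials are constant, although there are closed sets which are neither null nor conull.

It remains to describe the polynomial bisimulations.

**Theorem 4.6.** *Assume (A1) and (A2), with coordinates in which $Q_i=I$. A nonempty polynomial relation $\mathcal R$ is a stochastic bisimulation if and only if the following hold.*

1. *There are orthogonal decompositions $\mathbb R^{n_i}=E_i\oplus F_i\oplus N_i$, with coordinates $x_i=(e_i,z_i,\nu_i)$, in which*
$$A_i=\begin{bmatrix}A_i^e&0&0\\0&A_i^z&0\\ *&*&*\end{bmatrix},\qquad B_i=\begin{bmatrix}B_i^e\\0\\ *\end{bmatrix}.\tag{4.4}$$
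2. *There is a linear isometry $T$ of $E_1$ onto $E_2$ with $TA_1^e=A_2^eT$ and $TB_1^e=B_2^e$.*
3. *There are Laplacian algebras $\mathcal L_i\subseteq\mathbb R[F_i]$, preserved by $C_{A_i^z}$, and a graded algebra isomorphism $\theta:\mathcal L_1\to\mathcal L_2$ which commutes with $\Delta$ and $C_{A^z}$.*
4. *The relation is*
$$\mathcal R=\{(x_1,x_2):\ e_2=Te_1\ \text{ and }\ f(z_1)=(\theta f)(z_2)\text{ for all }f\in\mathcal L_1\}.$$

*In this case $\dim F_1=\dim F_2$, and the disturbances driving $e_i$ and $z_i$ are independent.*

*Proof.* (Sufficiency) Consider the algebra generated by the pairs $(v^Te_1,(Tv)^Te_2)$, $v\in E_1$, and $(f,\theta f)$, $f\in\mathcal L_1$. It is preserved by $C_A$, $\partial_{Bu}$ and $\Delta$. So it is invariant, and Theorem 4.3(2) applies.

(Necessity) Let $\mathcal A_i$ be the algebra of $i$-th components of $\mathcal A=\mathcal A(\mathcal R)$. By Lemma 4.2(1) and (4.3), $\mathcal A$ is the graph of a graded isomorphism $\theta:\mathcal A_1\to\mathcal A_2$. It commutes with $\Delta$, $\Gamma$, $C_A$ and $\partial_{Bu}$.

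Let $N_i$ be as in Lemma 4.2, and set
$$E_i=\{v:\text{the form }v^Tx\text{ lies in }\mathcal A_i\}\subseteq N_i^\perp,\qquad F_i=(E_i\oplus N_i)^\perp.$$
On linear forms $\theta$ induces a bijection $T:E_1\to E_2$. It is an isometry because $\theta$ commutes with $\Gamma$.

Since $\partial_v=\Gamma(v^Tx,\cdot)$, derivatives along $E_i$ preserve $\mathcal A_i$, and $\theta\partial_v=\partial_{Tv}\theta$ for $v\in E_1$. By Taylor's formula in $e_i$,
$$\mathcal A_i=\mathbb R[E_i]\otimes\mathcal L_i,\qquad \mathcal L_i=\mathcal A_i\cap\mathbb R[F_i],\qquad\theta\mathcal L_1=\mathcal L_2.$$
This gives (4). Subtracting $|e_i|^2$ from (4.3) shows that $|z_i|^2\in\mathcal L_i$ and $\theta|z_1|^2=|z_2|^2$. So the $\mathcal L_i$ are Laplacian. Applying $\Delta$ to the last identity gives $\dim F_1=\dim F_2$.

Invariance of the linear forms under $C_A$ gives $A_i^TE_i\subseteq E_i$, which is the first row of $A_i$ in (4.4). Next,
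$$\{v:\partial_v\mathcal A_i\subseteq\mathcal A_i\}=E_i\oplus N_i .$$
One inclusion was shown above, and the other follows by applying $\partial_v$ to $|\Pi_ix|^2$. This space contains $\operatorname{Im}B_i$. It is $A_i$-invariant, because $\partial_vC_{A_i}=C_{A_i}\partial_{A_iv}$ and $C_{A_i}\mathcal A_i=\mathcal A_i$. This gives the second rows in (4.4).

The remaining identities in (2) and (3) express that $\theta$ commutes with $C_A$ and $\partial_{Bu}$. Finally, (4.4) makes the $(e,z)$ block of $W_i=I-A_iA_i^T$ vanish. ∎

**Corollary 4.7.** *Let $\Sigma_1=\Sigma_2$ satisfy (A1) and (A2). The polynomial bisimulations which are equivalence relations are exactly the following. Choose a decomposition (4.4), and a spherical manifold submetry in $F$ such that $A^z$ maps leaves into leaves. Relate $x$ and $x'$ when $e=e'$ and $z,z'$ lie in the same leaf.*

*All these relations are subspaces if and only if $(A,B)$ is reachable.*

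*Proof.* For a reflexive relation all matched pairs have the form $(f,f)$. So $T$ and $\theta$ are identities in the proof of Theorem 4.6. The description follows from Theorem 2.1, since $C_{A^z}$ preserves $\mathcal L$ exactly when $A^z$ maps its level sets into level sets.

If $(A,B)$ is reachable, then (4.4) forces $F=\{0\}$. Otherwise let $N$ be the reachable subspace of $(A,B)$, let $E=\{0\}$, and take the leaves $\{\pm z\}$. This relation is not a subspace. ∎

## 5. Model reduction

We now find the largest bisimulation which preserves a given output. Two states are *bisimilar* if some output preserving bisimulation relates them.

**Theorem 5.1.** *Assume (A1), and let $h$ be polynomial. Let $\mathcal A_h$ be the smallest invariant algebra containing the components of $h$. Then $\mathcal R_h=\mathcal R_{\mathcal A_h}$ is the largest output preserving stochastic bisimulation among all relations. It may be empty.*

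*Suppose $\deg h\le2$. Then $\mathcal R_h=\mathcal R_{\mathcal V}$, where $\mathcal V$ is the smallest linear space which contains $(1,1)$ and the components of $h$, and is closed under $C_A$, $\partial_{Bu}$, $\Delta_W$ and $\Gamma_W$. A basis of $\mathcal V$ can be computed with a number of arithmetic operations and zero tests that is polynomial in the size of the matrices.*

*Proof.* By Theorem 4.3(2), $\mathcal R_h$ is a bisimulation, and it preserves the output. If $\mathcal R$ is another such relation, then $\mathcal A(\mathcal R)$ is invariant and contains the components of $h$. Hence $\mathcal A_h\subseteq\mathcal A(\mathcal R)$ and $\mathcal R\subseteq\mathcal R_h$.

Now let $\deg h\le2$. By (2.1), $\mathcal V\subseteq\mathcal A_h$, and the algebra generated by $\mathcal V$ is invariant. So $\mathcal V$ generates $\mathcal A_h$. The four operations preserve degree at most two, which gives
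$$\dim\mathcal V\le\tbinom{n_1+2}{2}+\tbinom{n_2+2}{2}.$$
Apply them to a current basis, with $u$ ranging over a basis of $\mathbb R^m$, and repeat until the span stops growing. The number of rounds is at most this dimension. ∎

**Theorem 5.2.** *Assume (A1) and (A2), and let $h$ be Borel, with components $h^1,\dots,h^p$. Let $\mathcal A_h$ be the smallest invariant algebra containing all the pairs $J_k(\arctan h^j)$, and let $\mathcal R_h=\mathcal R_{\mathcal A_h}$. Then:*

1. *$\mathcal R_h$ is a stochastic bisimulation which contains every output preserving one.*
2. *It preserves the output after a change of $h_1,h_2$ on null sets. No change is needed if $h_1,h_2$ are continuous.*
3. *It is nonempty if and only if $f_1(0)=f_2(0)$ for all $f\in\mathcal A_h$, and it is then total.*

*Proof.* (1) Theorem 4.3(2) shows that $\mathcal R_h$ is a bisimulation. If $\mathcal R$ is a nonempty output preserving bisimulation, Theorems 4.3(1) and 4.4(2) give $\mathcal A_h\subseteq\mathcal A(\mathcal R)$.

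(2) Along a subsequence, the Hermite partial sums of $\arctan h^j$ converge almost everywhere. They lie in $\mathcal A_h$. Let $g$ be their limit where it exists and lies in $(-\pi/2,\pi/2)$, and let $g=0$ elsewhere. Then $g$ is matched on $\mathcal R_h$, and $\tan g=h^j$ almost everywhere.

Since $\Delta$ preserves $\mathcal A_h$, Theorem 4.3(2) shows that $\mathcal R_h$ is also a bisimulation of the random walks $x_i^+=x_i+\sqrt s\,\xi_i$, with $\xi_i\sim\mathcal N(0,I)$ and any $s>0$. So the numbers $\mathbb E\arctan h_i^j(x_i+\sqrt s\,\xi_i)$ agree at related states. If $h$ is continuous, let $s\to0$.

(3) The relation $\mathcal R_h$ is topologically closed and is invariant under $\operatorname{diag}(A_1,A_2)$. If it is nonempty, it therefore contains the origin. Totality follows from Theorem 4.4(1). ∎

Take now $\Sigma_1=\Sigma_2=\Sigma$, of dimension $n$, in either theorem. Then $\mathcal R_h$ is the equivalence relation given by the level sets of a polynomial map $\pi$. The law of $\pi(x^+)$ depends only on $\pi(x)$ and $u$. This defines a reduced Markov control system on the semialgebraic set $\pi(\mathbb R^n)$, whose dimension is the generic rank of $D\pi$. It is minimal in a strong sense: if the level sets of any map $\sigma$ form an output preserving bisimulation, then $\pi$ is a function of $\sigma$.

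The classification also bounds what nonlinear reduction can gain for any output, once the linear quotient by $N$ has been taken. Let $\mathcal V$ be the space of Theorem 5.1 for the output $x^TQ^{-1}x$, and put
$$d(\Sigma)=\max_x\ \dim\{\nabla f(x):f\in\mathcal V\}.$$

**Corollary 5.3.** *Assume (A1) and (A2), with $Q=I$. Let $\mathcal R$ be a polynomial bisimulation of $\Sigma$ which is an equivalence relation with $N=\{0\}$. Its quotient has dimension at least $d(\Sigma)$, and this bound is attained.*

*If $d(\Sigma)=n$, then $\mathcal R$ is the orbit relation of a finite orthogonal group. This is the case whenever $A$ has distinct singular values.*

*Proof.* By (4.3), $\mathcal A(\mathcal R)$ contains $|x|^2$, and hence contains $\mathcal V$. This gives the bound, which $\mathcal R_{\mathcal V}$ attains. If $d(\Sigma)=n$, then $\mathcal A(\mathcal R)$ is Laplacian of transcendence degree $n$, and Theorem 2.1 applies.

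The algebra generated by $\mathcal V$ contains $|Ax|^2$ and is closed under $\Gamma$. It therefore contains every $x^T(A^TA)^jx$. If the singular values are distinct, it contains the squares of all coordinates in an eigenbasis of $A^TA$, and $d(\Sigma)=n$. ∎

The next example shows that a search for symmetries would not find all exact reductions.

**Example 5.4.** Let $\Lambda_0,\dots,\Lambda_8$ be symmetric $16\times16$ matrices with $\Lambda_j\Lambda_k+\Lambda_k\Lambda_j=2\delta_{jk}I$. The map
$$h(x)=(x^T\Lambda_0x,\dots,x^T\Lambda_8x)$$
is the octonionic Hopf map. It satisfies $|h(x)|=|x|^2$, and its nonzero level sets are 7-spheres [17].

The space $\mathcal J=\operatorname{span}(I,\Lambda_0,\dots,\Lambda_8)$ is closed under $XY+YX$, and hence under $XYZ+ZYX$. Let $A$ be any product of invertible elements of $\mathcal J$, let $W\in\mathcal J$ be positive semidefinite, and let $B=0$. Then the forms $x^TXx$, $X\in\mathcal J$, generate an invariant algebra. So $h$ gives an exact reduction from dimension 16 to dimension 9.

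No nonzero translation preserves $h$. A linear map which preserves $h$ is orthogonal and commutes with every $\Lambda_j$. These matrices generate the full matrix algebra, so the map is $\pm I$.

## 6. Connection with related literature

*Subspace relations.* The main definition in [15] compares the probabilities of all measurable sets, and is stricter than Definition 3.1. Under it, a system reachable from the noise admits no reduction, as shown there. A total relation satisfying that definition also satisfies ours. Indeed, for a closed pair its two conditions give the two opposite inequalities between the probabilities in Definition 3.1. Under (A1) and (A2), Theorems 4.4 and 4.6 show that restricting to subspaces loses nothing, up to null sets, when one of the systems is reachable from the input, since then $F_1=F_2=\{0\}$.

*External behavior.* For linear outputs and subspace relations, [15, Section 6] observes that closed-set bisimulation coincides with equality of output laws. This fails for quadratic outputs, even under (A1) and (A2). Let $\xi,\eta\in\mathbb R^2$ and
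$$\xi^+=\tfrac12\eta+w,\qquad\eta^+=\tfrac12\xi+w',\qquad y=|\xi|^2,$$
with independent noises of covariances $\operatorname{diag}(1,2)$ and $\operatorname{diag}(8,4)$. The even and odd subsequences of $\xi(t)$ are independent. The even one is an autoregression with coefficient $1/4$ and noise covariance $3I$, and the law of the odd one does not depend on $\xi(0)$. So the output law depends on $\xi(0)$ only through its norm.

However, $\mathcal V$ contains $\Gamma_W(y,y)=4(\xi_1^2+2\xi_2^2)$. By Theorem 5.1, the states $\xi=(1,0),\ \eta=0$ and $\xi=(0,1),\ \eta=0$ are not bisimilar, although their output laws agree.

*Markov functions of Markov chains.* The question of when a function of a chain is again Markov goes back to [3]. Our results settle it for stationary reversible Gaussian autoregressions satisfying (A1) and (A2), that is, for $B=0$ and $A=A^T$ when $Q=I$. For a Borel map $h$, the process $h(x(t))$ is Markov exactly when $h$ generates, modulo null sets, the same $\sigma$-algebra as the quotient map of a relation in Corollary 4.7.

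Sufficiency is immediate. For necessity, let $\mathsf E$ be the orthogonal projection onto $\mathcal H=L^2(\sigma(h))$. The Markov property gives $\mathsf EP^2\mathsf E=(\mathsf EP\mathsf E)^2$. Since $P$ is self-adjoint, this implies $P\mathcal H\subseteq\mathcal H$, as in [3]. Hence $\mathcal H$ is spanned by eigenfunctions of $P$, which are polynomials. Let $\mathcal A$ be the algebra of polynomials in $\mathcal H$. A polynomial constant on the level sets of $\mathcal A$ is a Borel function of finitely many elements of $\mathcal A$, so it belongs to $\mathcal A$. Thus $\mathcal A=\mathcal A(\mathcal R_{\mathcal A})$, and $P$ preserves it. The proof of Theorem 4.3(1) shows that $\mathcal A$ is invariant.

*Riemannian geometry.* Singular Riemannian foliations of spheres with closed leaves are algebraic by [11], and the correspondence with Laplacian algebras is due to [13, 14]. The products $\Gamma^k$ and the Jordan algebra of quadratic forms, used in Lemma 4.2, come from [13, 12]. The foliation in Example 5.4 belongs to the family studied in [17].

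Lemma 4.1 is an algebraic relative of the argument that focal points determine the mean curvature of the leaves, see [1, 13]. Those works start from equidistant leaves, or from invariance under the Laplacian. Here the only datum is a single discrete-time kernel, possibly degenerate and non-reversible. Invariance under a Laplacian and homogeneity are deduced from it.

## 7. Conclusions and outlook

For stochastic linear control systems with invertible state matrices, we characterized the polynomial bisimulations and the minimal models of polynomial outputs. For systems which are also stable and reachable from the noise, we showed that these are all the bisimulations up to null sets. We classified them in terms of linear quotients and spherical manifold submetries. The classification reduces the problem to these geometric objects; it does not list them.

Two problems are not settled here. The first is to classify the non-polynomial bisimulations of unstable systems, where quotients by lattices appear. The second is to characterize equality of output laws for nonlinear outputs, which Section 6 shows to be strictly weaker than bisimulation.
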